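# Closure of Quasilinear Elliptic Operators in Optimal Control: The Sharp Smoothness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesari's existence theory applies to a state operator $Lx=a(\nabla x):D^2x$ when second derivatives converge weakly in $L_1$. We determine how far this requirement can be relaxed for elliptic $L$. If $a$ is of class $C^{1,1}$, then $L$ is closed with respect to uniform convergence of states with equibounded gradients and weak $L_1$-convergence of their images. In every dimension $\nu\geq3$, this fails for some coefficient as soon as the Lipschitz condition on $Da$ is replaced by a weaker concave modulus. For a suitable $a$ belonging to all $C^{1,\alpha}$, $\alpha<1$, every smooth function on a cube is a $C^1$-limit of $W^2_1$-solutions of $Lx=0$. If gradients are controlled only in $L_p$, $p<\infty$, closure fails for an analytic $a$.

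**Key Words.** Existence theorems, closed operators, quasilinear elliptic equations, obstacle problems, nonuniqueness of strong solutions.

## 1. Introduction

The existence theorems of Cesari (Ref. 1, Theorems 8.1 and 8.2) require the operators in the state equations to be closed. Lemma 9.2 of that paper gives this property for
$$Lx=a(\nabla x):D^2x=\sum_{i,j}a_{ij}(\nabla x)D_{ij}x,\tag{1}$$
with any continuous $a$, provided the states converge weakly in $W^2_1$. Examples 10.2 and 10.5 of Ref. 1 secure such convergence by an integral constraint on all second derivatives. Example 10.2 also bounds the gradient, and Remark 10.2 there removes the gradient bound. We ask whether one can instead keep the gradient bound and remove the constraint on second derivatives. Ellipticity gives no immediate answer, since $\|Lx\|_1$ does not control $\|D^2x\|_1$.

Three lines of earlier work are relevant.

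First, for monotone operators in divergence form, $L_1$-bounds on the data give compactness of gradients (Boccardo and Murat, Ref. 2). For $\nu\geq3$, the operator (1) in general has no such form, even after multiplication by a function of $\nabla x$. The estimates of Ladyzhenskaya and Ural'tseva for (1) start from square integrable second derivatives (Refs. 3–4). The stability theory of Ref. 5 uses data in $L_p$ with $p>\nu/2$ at least.

Secondly, $W^2_1$-solutions of linear nondivergence equations are regular for Dini coefficients, but need not be for continuous ones (Escauriaza and Montaner, Ref. 6; see Ref. 7 for divergence form). For measurable coefficients, even interior $W^1_1$-estimates fail (Le, Sun, and Tran, Ref. 8). These results do not decide our question: $a(\nabla x(t))$ is a priori only measurable in $t$, but it cannot be chosen independently of $x$.

Finally, wild solutions of scalar autonomous equations in divergence form have been constructed by Colombo and Tione (Ref. 9) and Johansson (Ref. 10). They lie below the energy class, so their gradients are unbounded.

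We show that, under a gradient bound and for $\nu\geq3$, the threshold for closure is exactly $a\in C^{1,1}$. Below the threshold we construct wild solutions that are continuously differentiable. Only coefficients depending on the gradient alone are considered.

## 2. Closure Properties: Statement of the Results

Let $G\subset E^\nu$ be bounded and open, $\nu\geq2$. Let $a(\xi)$, $\xi\in E^\nu$, be a continuous, symmetric, positive definite matrix. Put
$$S_R=\{x\in W^2_{1,\rm loc}(G)\mid |\nabla x|\leq R\text{ a.e.},\ Lx\in L_1(G)\}.$$
Following Ref. 1, we call $L$ *closed* on a set $S$ if $x_k,x\in S$, $x_k\to x$, and $Lx_k\to z$ imply $z=Lx$, for the specified modes of convergence. The *closed graph property* also derives $x\in S$ from the other assumptions.

**Theorem 2.1.** *A Closure Theorem.* Let $a$ be locally of class $C^{1,1}$. Let $x_k\in S_R$ and $x_k\to x$ locally uniformly in $G$.

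(a) If $\|Lx_k\|_1$ is bounded, then $\nabla x_k\to\nabla x$ in measure.

(b) If $x\in S_R$ and $Lx_k\to z$ weakly in $L_1(G)$, then $z=Lx$.

(c) If $|Lx_k|\leq A$ a.e. for a constant $A$, then $[x_k]$ is bounded in $W^2_{2,\rm loc}(G)$. Hence $x\in S_R$, and $Lx_k\to Lx$ weakly in $L_1(G)$.

Thus $L$ is closed on $S_R$, and it has the closed graph property on the subset where $|Lx|\leq A$. Applied to a constant sequence, (c) shows that Lipschitz $W^2_1$-solutions with bounded right-hand side belong to $W^2_{2,\rm loc}$.

For the counterexamples, let $\nu\geq3$, $G=(0,1)^\nu$, and
$$L_\varphi x=e^{\varphi(D_3x)}D_{11}x+e^{-\varphi(D_3x)}D_{22}x+\sum_{i\geq3}D_{ii}x.\tag{2}$$
By *data* we mean any $x^*\in C^\infty(\operatorname{cl}G)$ and any Lipschitz function $f$ on $G$. No relation between them is assumed. Let $W^2_{1,0}$ be the closure of $C_0^\infty(G)$ in $W^2_1(G)$.

**Theorem 2.2.** *Failure of Closure.* Let $\nu\geq3$, and let $\kappa>0$ be sufficiently small. In each part below, $|\varphi|,|\varphi'|\leq\kappa$, and one function $\varphi$ serves for all data.

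(a) Let $\omega$ be a concave increasing modulus of continuity with $\omega(s)/s\to\infty$ as $s\to0$. There is $\varphi$ with $|\varphi'(q)-\varphi'(q')|\leq\omega(|q-q'|)$ for which one can find $x_k\in x^*+C_0^\infty(G)$ with
$$x_k\to x^*\text{ in }C^1(\operatorname{cl}G),\qquad \|L_\varphi x_k-f\|_1\to0.$$

(b) There is $\varphi\in\bigcap_{\alpha<1}C^{1,\alpha}$ for which one can find $x_k\in C^1(\operatorname{cl}G)\cap(x^*+W^2_{1,0})$ with
$$x_k\to x^*\text{ in }C^1(\operatorname{cl}G),\qquad L_\varphi x_k=f\text{ a.e.}$$

(c) For $\varphi(q)=\kappa\cos q$, one can find $x_k\in x^*+W^2_{1,0}$ with $L_\varphi x_k=f$ a.e. and $x_k\to x^*$ in $W^1_p(G)$ for every $p<\infty$.

The restriction $\nu\geq3$ is needed for counterexamples with Hölder coefficients and bounded gradients; see Remark 4.1.

## 3. Analytic View: A Comparison Inequality

We shall see that $\int\rho(\nabla v)Lv\,dt$, for a suitable weight $\rho$, is almost increasing along an increasing family of functions that moves only where $Lv$ is bounded. A two-obstacle problem provides such a family. The exponential weight comes from the Bernstein method (Refs. 3–4). The use of the sign of a first variation was suggested by the argument of Eiderman, Nazarov, and Volberg for Riesz transforms (Ref. 11).

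Constants in this section depend only on $\nu$, $R$, and the ellipticity and $C^{1,1}$ bounds of $a$ on $|\xi|\leq R+1$. Inequalities (5) and (6) below survive locally uniform convergence of $a$, so we may assume that $a$ is smooth. Repeated indices are summed, and indices after a comma denote derivatives in $\xi$.

**Lemma 3.1.** Let $\rho_0(\xi)=\exp(n|\xi|^2/2)$, with $n$ sufficiently large. Let $\rho$ be either $\rho_0$ or $\rho_0+1$, and put $b=\rho a$. For $|\xi|\leq R$ and every symmetric matrix $H$,
$$b_{ij,kl}(H_{ik}H_{jl}-H_{ij}H_{kl})\geq|H|^2-C(a:H)^2.\tag{3}$$

**Proof.** Let $\lambda$ be the ellipticity constant. The terms with two derivatives on $\rho$ are at least
$$\lambda\rho_0\,(n|H|^2+n^2|H\xi|^2)-(a:H)(D^2\rho:H).$$
In each term with one derivative on $\rho$, the vector $\nabla\rho=n\rho_0\xi$ is contracted with $H$. These terms are therefore bounded by $C\rho_0n|H\xi||H|$. The remaining terms are bounded by $C\rho_0|H|^2$. Both constants are independent of $n$. For large $n$, Young's inequality gives the lower bound $2|H|^2-C_n|a:H||H|$, and (3) follows. ∎

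For either weight, a real number $\tau$, and a smooth cutoff $\zeta$, put
$$Tv=\rho(\nabla v)Lv+\tau|\nabla v|^2,\qquad F(v)=\int\zeta^2\,Tv\,dt,\qquad n_\zeta=|\nabla\zeta|^2+|\zeta||D^2\zeta|.$$
At a smooth $v$ with $|\nabla v|\leq R$, the first variation of $F$ has density
$$\mathcal E(v)=D_{ij}(\zeta^2b_{ij})-D_k(\zeta^2b_{ij,k}D_{ij}v)-2\tau\operatorname{div}(\zeta^2\nabla v).$$
The third derivatives of $v$ cancel. The terms containing neither $\tau$ nor a derivative of $\zeta$ equal $\zeta^2$ times the left member of (3), with $H=D^2v$. Young's inequality applied to the other terms gives
$$\mathcal E(v)\geq\tfrac12\zeta^2|D^2v|^2-C\big[\zeta^2(Lv)^2+\tau^2\zeta^2+n_\zeta\big].\tag{4}$$
Since $\mathcal E(v)$ has integral zero, the choice $\tau=0$ recovers the classical estimate
$$\int\zeta^2|D^2v|^2\leq C\int\big[\zeta^2(Lv)^2+n_\zeta\big].\tag{5}$$
By mollification, (5) also holds for $v\in C^2$.

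**Lemma 3.2.** *Comparison Inequality.* Let $B$ be a ball and $\zeta\in C_0^\infty(B)$. Let $x,y\in W^2_1(B)$ satisfy $|\nabla x|,|\nabla y|\leq R$ and $|x-y|\leq\delta$. If $\Lambda\geq1$ and $|\tau|\leq\Lambda$, then
$$\int\zeta^2\min(Ty,\Lambda)\leq\int\zeta^2\max(Tx,-\Lambda)+C\delta\int(\Lambda^2\zeta^2+n_\zeta).\tag{6}$$

**Proof.** Extend $x,y$ to a cube by composing with the nearest-point projection onto $\operatorname{cl}B$. Extend them periodically by even reflections, and mollify. These operations preserve the bounds $R,\delta$, and the values of $T$ converge in $L_1(\operatorname{supp}\zeta)$. We may thus take $x,y$ smooth on a torus. Replacing $y$ by $y-\delta$, we have $0\leq x-y\leq2\delta$.

Put $s_0=(1+R^2)\Lambda$. For $|s|\leq s_0$ and $0<\epsilon<1$, consider on the torus the equation
$$Lv=-s+e^{(v-x)/\epsilon}-e^{(y-v)/\epsilon}.\tag{7}$$
Let $A_1=1+s_0+\sup|Lx|+\sup|Ly|$. At a positive maximum of $v-x$, we have $Lv\leq Lx$, so the first exponential is at most $A_1$. The second is bounded in the same way. Hence
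$$y-\epsilon\log A_1\leq v\leq x+\epsilon\log A_1,\qquad |Lv|\leq s_0+A_1.\tag{8}$$
Differentiate (7) in a unit direction $e$, and evaluate at a maximum of $D_ev$. This gives $D_ev\leq\max(D_ex,D_ey)$ at that point. Thus $|\nabla v|\leq R$.

The same arguments apply along the segment of coefficients joining $I$ to $a$. The Hölder gradient estimate (Ref. 4, Theorem 13.6) and Schauder estimates then bound the higher derivatives. The linearized operator has a strictly negative zeroth-order coefficient and is invertible. The continuity method, starting from the monotone semilinear equation with $a=I$, yields a smooth solution $v_s$. It is unique by comparison, and smooth in $s$ by the implicit function theorem. Differentiating (7) in $s$ and using the maximum principle, we find $\partial_sv_s>0$.

Now
$$F(v_{s_0})-F(v_{-s_0})=\int\!\!\int_{-s_0}^{s_0}\mathcal E(v_s)\,\partial_sv_s\,ds\,dt.$$
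Fix $t$. While $y\leq v_s\leq x$, we have $|Lv_s|\leq s_0+1$, and $v_s(t)$ increases by at most $2\delta$. For all other $s$ together, it increases by at most $2\epsilon\log A_1$. By (4) and (8),
$$F(v_{-s_0})\leq F(v_{s_0})+C\delta\int(\Lambda^2\zeta^2+n_\zeta)+O(\epsilon),\tag{9}$$
where the constant in $O(\epsilon)$ may depend on $x,y,\Lambda,\zeta$.

Let $\epsilon\to0$. By (5) and (8), along a subsequence, $v_{\pm s_0}\to v^\pm$ weakly in $W^2_2$, strongly in $W^1_2$, and uniformly. Hence $F(v_{\pm s_0})\to F(v^\pm)$ and $y\leq v^\pm\leq x$.

On the open set $\{v^+<x\}$, equation (7) gives $Lv^+\leq-s_0$. Since $\rho\geq1$, we have $Tv^+\leq-\Lambda$ there. Almost everywhere on $\{v^+=x\}$, the first and second derivatives of $v^+$ and $x$ agree. Thus $Tv^+\leq\max(Tx,-\Lambda)$ a.e. Likewise, $Tv^-\geq\min(Ty,\Lambda)$ a.e. Substitution in the limit of (9) proves (6). ∎

## 4. Proof of the Closure Theorem

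Let $B$ be a ball with closure in $G$, and let $\zeta\in C_0^\infty(B)$. Denote by $x^\theta$ the mollification of $x$ at scale $\theta$.

**Proof of Theorem 2.1(a).** Take $\tau=\Lambda/(1+R^2)$, and apply (6) with $x^\theta,x_k$ in place of $x,y$. We have
$$\min(Tx_k,\Lambda)\geq\tau|\nabla x_k|^2-C|Lx_k|,\qquad \max(Tx^\theta,-\Lambda)\leq\tau|\nabla x^\theta|^2+C|D^2x^\theta|.$$
Since $|x-x^\theta|\leq R\theta$, it follows that
$$\limsup_k\int\zeta^2|\nabla x_k|^2\leq\int\zeta^2|\nabla x^\theta|^2+\frac{C}{\Lambda}\big(1+\|D^2x^\theta\|_{L_1(B)}\big)+C\theta\Lambda,$$
with $C$ independent of $\theta,\Lambda$. Continuity of translations of $\nabla x$ in $L_1$ gives $\theta\|D^2x^\theta\|_{L_1(B)}\to0$. Take $\Lambda=c/\theta$, let $\theta\to0$, and then let $c\to0$. The upper limit is at most $\int\zeta^2|\nabla x|^2$. As $\zeta\nabla x_k\to\zeta\nabla x$ weakly in $L_2$, the convergence is strong. ∎

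**Proof of Theorem 2.1(b).** Take $\tau=0$, and apply (6) to $x_k,x$ in both orders. For fixed $\Lambda$,
$$\Big|\int\zeta^2(Tx_k-Tx)\Big|\leq\int\zeta^2\big[(|Tx_k|-\Lambda)^++(|Tx|-\Lambda)^+\big]+o(1).$$
The functions $Tx_k$ are equi-integrable, by the Dunford–Pettis theorem. Hence $\int\zeta^2Tx_k\to\int\zeta^2Tx$. This holds for both $\rho_0$ and $\rho_0+1$. Subtracting, we obtain $\int\zeta^2z=\int\zeta^2Lx$ for every $\zeta$, so $z=Lx$. ∎

**Proof of Theorem 2.1(c).** We prove a local $W^2_2$-bound for an arbitrary $x\in S_R$ with $|Lx|\leq A$. We may assume that $x$ vanishes at the center of $B$.

*Step 1: maxima of translates.* Let $\mathcal S$ be the class of uniform limits on $B$ of functions $y_k\in W^2_1(B)$ with $|\nabla y_k|\leq R$ and $\|(Ly_k+A)^-\|_1\to0$. It is closed under uniform limits.

It is also closed under finite maxima. To see this, let $y_1,y_2\in W^2_1(B)$ have gradients bounded by $R$, and form $y=y_2+\psi(y_1-y_2)$. Here $\psi$ is smooth and convex, with $\psi(r)=r^+$ for $|r|\geq\epsilon$. Then $|\nabla y|\leq R$. Outside the set $\{0<|y_1-y_2|<\epsilon\}$, $Ly$ agrees a.e. with $Ly_1$ or $Ly_2$. On that set, whose measure tends to zero with $\epsilon$, convexity gives $Ly\geq-C(|D^2y_1|+|D^2y_2|)$. This proves the assertion.

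Consequently, for small $\epsilon$, $\mathcal S$ contains the semiconvex function
$$y^\epsilon(t)=\max_{|h|\leq2R\epsilon}\big[x(t+h)-|h|^2/(2\epsilon)\big].$$

*Step 2: viscosity inequalities.* By Alexandrov's theorem, $y^\epsilon$ has a second-order Taylor polynomial $P$ at almost every $t_0$. Apply (6) on the ball of radius $r$ about $t_0$, with $P$ in place of $x$ and the approximants of $y^\epsilon$ in place of $y$. Use the gradient bound $R+1$, $\tau=0$, a fixed $\Lambda\geq1$ exceeding $|TP|$ near $t_0$, and a rescaled fixed cutoff. With $A'=A\max_{|\xi|\leq R+1}\rho$, we obtain
$$-A'\int\zeta^2\leq\int\zeta^2\,TP+o(r^2)\,r^{\nu-2}.$$
Dividing by $r^\nu$ and letting $r\to0$ gives $LP(t_0)\geq-A'$.

By Jensen's lemma (Ref. 12, Lemma A.3), a semiconvex function satisfying this inequality a.e. satisfies it in the viscosity sense. So does the uniform limit $x$. That is, $L\psi\geq-A'$ wherever $x-\psi$ has a local maximum and $\psi\in C^2$. The same argument for $-x$ and $a(-\xi)$ gives $L\psi\leq A'$ at local minima.

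*Step 3: regularization.* At these extrema $|\nabla\psi|\leq R$. We may therefore alter $a$ outside $|\xi|\leq R+1$, keeping it elliptic and $C^{1,1}$, so that $a=I$ for $|\xi|\geq R+2$. The uniformly elliptic problem
$$Lv=(v-x^\theta)/\theta\ \text{ in }B,\qquad v=x^\theta\ \text{ on }\partial B,$$
has a solution in $C^2(\operatorname{cl}B)$ (Ref. 4, Chapter 15). Step 2, applied at the extrema of $x-v$, gives
$$|v-x|\leq(A'+R)\theta,\qquad |Lv|\leq A'+2R.$$

We next bound $\nabla v$ locally, independently of $\theta$. Put $\mu=1+\sup(8|\nabla\zeta|^2+|\Delta\zeta^2|)$, and consider a maximum point of $\zeta^2|\nabla v|^2+\mu v^2$. If $\zeta=0$ or $|\nabla v|\leq R+2$ there, the maximum is bounded. Otherwise, $\Delta v=(v-x^\theta)/\theta$ nearby, so $\nabla v\cdot\nabla\Delta v\geq0$. Taking the Laplacian at the maximum gives $0\geq\mu|\nabla v|^2+2\mu v\Delta v$, which again bounds the maximum.

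Now (5) bounds $v$ in $W^2_{2,\rm loc}(B)$. Letting $\theta\to0$ gives the same bound for $x$. The remaining assertions of (c) follow from (a) and the local weak $L_2$-convergence of $D^2x_k$. ∎

**Remark 4.1.** For $\nu=2$, parts (a) and (b) hold for every locally Hölder $a$, by the classical device of an integrating factor. On a disc containing $|\xi|\leq R$, take a positive Hölder solution $\rho$ of $D_{ij}(\rho\,(\operatorname{cof}a)_{ij})=0$. The Green function of a larger disc, with pole outside the first, provides one (see Ref. 13 for the regularity of adjoint solutions). This equation is the Saint-Venant condition for $\rho a$. Hence $\rho a=\operatorname{sym}D\Phi$, with $\Phi\in C^1$ by Schauder estimates, and
$$\rho(\nabla x)Lx=\operatorname{div}\Phi(\nabla x).$$
The field $\Phi$ is strongly monotone. Testing the difference of two such identities with $\zeta^2(x_k-x_l)$ gives (a). Passing to the limit gives $\rho(\nabla x)z=\rho(\nabla x)Lx$, which is (b).

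## 5. Geometric View: Profiles That Lose Mass

From now on, $\nu\geq3$, $L=L_\varphi$, and $|\varphi|,|\varphi'|\leq\kappa\leq1$. Constants $C,c$ depend only on $\nu$.

We shall repeatedly concentrate the error $Lx-f$ on small sets. Each concentration changes the gradient by $O(\epsilon)$ and removes a fraction of order $\gamma$ of the error. The gradient increments have nearly zero mean with respect to the error. After $1/\gamma$ steps their sum is therefore of order $\epsilon/\sqrt\gamma$, which is small if $\gamma\gg\epsilon^2$. Iteration with a small gain and a stopping rule is in the spirit of Wolff (Ref. 14). The square summation of increments is familiar from Riesz transforms on Cantor sets (Ref. 15).

Write $\Box=D_{11}-D_{22}$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. Let $N(y)=-c_\nu|y|^{2-\nu}$ be the fundamental solution of $\Delta$. Put
$$V^0=-c_\nu\langle y\rangle^{2-\nu},\qquad Z(V)=\int_{E^\nu}(e^{iD_3V}-1)\,\Box V\,dy.$$
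By symmetry, $Z(V^0)=0$. Integration by parts shows that the first variation of $Z$ has density
$$-e^{iD_3V}\big[(D_{13}V)^2-(D_{23}V)^2-D_{33}V\,\Box V\big].$$
We have $D^2V^0=\alpha_1I-\alpha_2\,y\otimes y$ with positive functions $\alpha_1,\alpha_2$. At $V^0$, the bracket thus equals $\alpha_1\alpha_2(y_1^2-y_2^2)$.

Add to $V^0$ a sufficiently small multiple of a nonnegative smooth bump supported where $y_1^2>y_2^2$ and $0<D_3V^0<\pi/2$. The resulting $V$ satisfies $\Delta V\geq\frac12\Delta V^0$ and
$$z_0=\min(|\operatorname{Re}Z(V)|,|\operatorname{Im}Z(V)|)>0.$$
Interchanging $y_1$ and $y_2$ changes the sign of $Z$, and reflecting $y_3$ conjugates it. We call the four functions so obtained the *profiles*. For every real $q$, one of them satisfies $\operatorname{Re}(e^{iq}Z(V))\geq z_0$.

For each profile, $g=\Delta V$ has integral 1 and is comparable to $\langle y\rangle^{-\nu-2}$. For $0\leq i\leq3$,
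$$|D^iV|\leq C\langle y\rangle^{2-\nu-i}\text{ on }E^\nu,\qquad |D^i(V-N)|\leq C|y|^{-\nu-i}\text{ for }|y|\geq\tfrac12.$$
Moreover,
$$\int D_kV\,D_{ij}V\,dy=0,\tag{10}$$
because twice the integrand is $D_i(D_kVD_jV)+D_j(D_kVD_iV)-D_k(D_iVD_jV)$.

Define
$$\gamma_\varphi(\epsilon)=\inf_q\max_V\Big|\int[\varphi(q+\epsilon D_3V)-\varphi(q)]\,\Box V\,dy\Big|,$$
the maximum being over the profiles. Clearly $\gamma_\varphi(\epsilon)\leq C\kappa\epsilon$. We call a pair $(\epsilon,\gamma)$ *efficient* if
$$0<\epsilon\leq1,\qquad C_*\kappa^2\epsilon^2\leq\gamma\leq\gamma_\varphi(\epsilon).$$
Here $C_*$ is a large constant. Enlarging it will not affect the other constants.

**Lemma 5.1.** Let $(\epsilon,\gamma)$ be efficient, $q$ real, and $\varsigma=\pm1$. There is a profile $V$ such that, with
$$d=\varphi(q+\varsigma\epsilon D_3V)-\varphi(q),\qquad \tilde g=e^dD_{11}V+e^{-d}D_{22}V+\sum_{i\geq3}D_{ii}V,$$
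we have
$$0\leq\tilde g\leq2g,\qquad\int\tilde g\leq1-\gamma/2,\qquad\Big|\int\tilde g\,\nabla V\Big|\leq C\kappa\epsilon.\tag{11}$$

**Proof.** The two symmetries allow us to choose $V$ with $\int d\,\Box V\leq-\gamma$. Since $2\nu-1\geq\nu+2$,
$$|\tilde g-g|\leq C\kappa\epsilon\langle y\rangle^{1-2\nu}\leq C\kappa\epsilon\,g.$$
Efficiency implies $\kappa\epsilon\leq C/C_*$, which gives the first assertion. The third follows from the same estimate and (10). Finally, $\tilde g=g+d\,\Box V+O(d^2|D^2V|)$, so $\int\tilde g\leq1-\gamma+C\kappa^2\epsilon^2\leq1-\gamma/2$. ∎

**Lemma 5.2.** There is an integer $B\geq2$, depending only on $\nu$, with the following property. Suppose that $0<\epsilon_{l+1}\leq B^{-6}\epsilon_l$, $\sum_{l\geq l_1} B^{3l}\epsilon_l\leq\kappa$, and
$$\varphi(q)=\sum_{l\geq l_1}B^{3l}\epsilon_l^2\cos(q/\epsilon_l),\qquad \gamma_l=\tfrac12z_0B^{3l}\epsilon_l^2.\tag{12}$$
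Then $(\epsilon_l,\gamma_l)$ is efficient for all large $l$. For every concave increasing modulus $\omega$ and $s>0$,
$$|\varphi'(q+s)-\varphi'(q)|\leq2\omega(s)\sum_lB^{3l}\epsilon_l/\omega(\epsilon_l).\tag{13}$$

**Proof.** Consider the integral defining $\gamma_\varphi(\epsilon_l)$. For a suitable profile, the term of index $l$ contributes at least $2\gamma_l$. A term of index $i<l$ contributes at most $CB^{3i}\epsilon_l^2$ in absolute value, because its linear Taylor term integrates to zero by (10). A term of index $i>l$ contributes at most $CB^{3i}\epsilon_i\epsilon_l$, by its Lipschitz bound. Together, the terms $i\ne l$ contribute at most $CB^{-3}B^{3l}\epsilon_l^2\leq\gamma_l$, if $B$ is large. Since $\gamma_l/\epsilon_l^2\to\infty$, the pairs are eventually efficient.

The left member of (13) is at most $2\sum B^{3l}\min(s,\epsilon_l)$. Concavity and monotonicity give $\min(s,\epsilon)\leq\epsilon\,\omega(s)/\omega(\epsilon)$. ∎

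We also need localized profiles. Fix a radial $\chi\in C_0^\infty(|y|<\frac12)$ with $\chi\geq0$ and $\int\chi=1$. Fix $\zeta_0\in C_0^\infty(|y|<1)$ equal to 1 on $|y|\leq\frac12$. For $0<\sigma\leq1$, put
$$V_\sigma=\sigma^{2-\nu}V(y/\sigma),\qquad Y=(1-\zeta_0)(N-V_\sigma)-N*\chi,\qquad U=V_\sigma+Y.$$
Since $N*\chi=N$ for $|y|\geq\frac12$, we have $U\in C_0^\infty(|y|<1)$. On the unit ball, for $0\leq i\leq3$,
$$|D^iY|\leq C,\qquad|\Delta Y+\chi|\leq C\sigma^2,\qquad|D^iU|\leq C(\sigma+|y|)^{2-\nu-i}.\tag{14}$$

## 6. The Correction Step

Let $x$ be smooth on the closed unit cube. A *grid* for $x$ is a finite partition into dyadic cubes $Q$, of sides $r_Q$, together with numbers $H_Q\geq\|f\|_\infty+\|\nabla f\|_\infty$ and $0<\theta\leq1$, such that
$$|D^2x|\leq H_Q,\quad r_Q|D^3x|\leq H_Q\ \text{ on }Q,\qquad\theta\leq r_QH_Q\leq C_0.$$
The constant $C_0\geq1$ is fixed in the proof below. We call $\theta$ the *level* and $K=\sum H_Q|Q|$ the *weight* of the grid. Every smooth function has a grid: take $H_Q$ large and constant, and then $r_Q$ small.

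Let $\bar x$ be a smooth reference function with $|D^2\bar x|\leq H_Q$ on each $Q$. Given $\delta>0$, put $W(z)=\min(|z|^2/\delta^2,1)$ and
$$m=\int_G|Lx-f|,\qquad M=\int_GW(\nabla x-\nabla\bar x)\,|Lx-f|.$$

**Lemma 6.1.** There are constants $c_0,c_1>0$ and $C_1\geq1$ with the following property. Let $(\epsilon,\gamma)$ be efficient and $\epsilon\leq\delta\leq1/\kappa$. Let $\eta\leq c_1\epsilon^2$ be a power of $\frac12$, and put $\lambda=\log(1/(\eta\theta))$. Then there is $w\in C_0^\infty(G)$ such that $x'=x+w$ satisfies:

(i) With $\mathfrak e=C\eta^{1/\nu}\lambda K$,
$$m'\leq m-c_0\gamma(m-M)+\mathfrak e,\qquad M'\leq M+C_1(\epsilon/\delta)^2m+\mathfrak e.$$

(ii) We have $|\nabla w|\leq C\epsilon$, $\|\nabla w\|_1\leq C\eta$, and $\|D^2w\|_1\leq C\lambda m$. On $\operatorname{supp}w$, $|\nabla x'-\nabla\bar x|\leq C\delta$.

(iii) The function $x'$ has a grid of level $\eta^3\theta$ and weight at most $K+C\lambda m$, whose numbers $H'$ are pointwise no smaller than the old ones.

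**Proof.** Put $h=Lx-f$ and $z=\nabla x-\nabla\bar x$. On $Q$, with $H=H_Q$, we have $|h|\leq CH$ and $|\nabla h|\leq CH/r_Q$. Divide $Q$ into cubes $P$ of side $\eta r_Q$. Let $t_P$ be the center of $P$, and let $h_P,z_P$ be the values there. On $P$,
$$|h-h_P|\leq C\eta H,\qquad|z-z_P|+|\nabla x-\nabla x(t_P)|\leq C\eta.$$
Call $P$ *active* if $|h_P|\geq\eta H$ and $|z_P|<\delta$. On a fixed fraction of an active cube, $|h|\geq|h_P|/2$. Hence
$$\sum_{\rm active}|h_P||P|\leq Cm.\tag{15}$$

We call a term *negligible* if its $L_1(P)$-norm is at most $C\eta^{1/\nu}\lambda H|P|$. Note that $W$ has Lipschitz constant $2/\delta$, and that $\eta/\delta\leq\eta^{1/2}$. On an inactive cube, either $h$ is negligible or $W(z_P)=1$. In both cases $(1-W(z))|h|$ is negligible. Therefore
$$\sum_{\rm active}|h_P||P|\geq m-M-C\eta^{1/\nu}\lambda K.\tag{16}$$

*Definition of $w$.* On inactive cubes, set $w=0$. On an active cube, put
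$$q=D_3x(t_P),\quad\varsigma=\operatorname{sgn}h_P,\quad r=\eta r_Q/4,\quad\beta=1/\max\chi,$$
$$A=\operatorname{diag}(e^{-\varphi(q)/2},e^{\varphi(q)/2},1,\dots,1),\qquad y=A(t-t_P)/r.$$
The set $|y|\leq1$ lies in the interior of $P$, and $dt=4^{-\nu}|P|\,dy$. Take $V$ from Lemma 5.1, and define
$$\sigma^{\nu-1}=\beta|h_P|r/\epsilon,\qquad w(t)=\beta h_Pr^2U(y).$$
Since $\eta^2\theta/4\leq|h_P|r\leq C\eta$, for small $c_1$ we have
$$\sigma\leq1,\qquad\sigma^2\leq C\eta^{1/\nu},\qquad1+\log(1/\sigma)\leq C\lambda.$$
By (14), on $|y|<1$,
$$\nabla w=\varsigma\epsilon A\nabla V(y/\sigma)+O(\eta),\qquad|\nabla w|\leq C\min(\epsilon,\eta|y|^{1-\nu}).\tag{17}$$
Also $\int_P|D^2w|\leq C\lambda|h_P||P|$. Together with (15), these estimates prove (ii).

*The new error.* Write
$$Lx'-f=h+[a(\nabla x')-a(\nabla x)]:D^2x+a(\nabla x'):D^2w.$$
The middle term is at most $CH|\nabla w|$, and is negligible. In the last term, replace $D_3x'$ by $q+\varsigma\epsilon D_3V(y/\sigma)$. By (17), the cost is $C\eta|D^2w|$, which is negligible too. The term becomes
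$$\beta h_P\big[\sigma^{-\nu}\tilde g(y/\sigma)+\Delta Y+O(|d(y/\sigma)|)\big],\qquad|y|<1,$$
where $|d(y/\sigma)|\leq C\eta|y|^{1-\nu}$. Thus, up to negligible terms,
$$Lx'-f=h_P\big[(1-\beta\chi(y))+\beta\sigma^{-\nu}\tilde g(y/\sigma)\,1_{\{|y|<1\}}\big].\tag{18}$$
Both summands in the bracket are nonnegative. With $\beta'=4^{-\nu}\beta$, (11) bounds the $L_1(P)$-norm of (18) by $|h_P||P|(1-\beta'\gamma/2)$. Now (16) gives the first inequality in (i), for any $c_0\leq\beta'/2$. We take $c_0$ so small that $c_0\gamma\leq1/(4\nu)$ for all efficient pairs.

Next, multiply the absolute value of (18) by $W(z+\nabla w)$. By (17), at negligible cost we may replace this factor by $W(z_P)$ in the first summand, and by $W(z_P+\varsigma\epsilon A\nabla V(y/\sigma))$ in the second. Since $|z_P|<\delta\leq1/\kappa$, (11) gives
$$\delta^{-2}\int|z_P+\varsigma\epsilon A\nabla V|^2\,\tilde g\leq W(z_P)+C\delta^{-2}(\delta\kappa\epsilon^2+\epsilon^2)\leq W(z_P)+C(\epsilon/\delta)^2.$$
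The contribution of $P$ to $M'$ is therefore at most $|h_P||P|\,[W(z_P)+C(\epsilon/\delta)^2]$, apart from negligible terms. Summation and (15) complete (i).

*The new grid.* Keep each inactive cube $P$, with its old number $H$. For active $P$, put $s=\sigma r$. By (14),
$$|D^iw|\leq C_2\,\epsilon s^{\nu-1}(s+|t-t_P|)^{2-\nu-i},\qquad i=2,3,$$
where $C_2\geq1$ is independent of $C_0$. Starting with $P$, bisect every cube whose side exceeds $s$ plus its distance from $t_P$. On each final cube, of side $r'$,
$$r'\leq s+|t-t_P|\leq4\nu r'.$$
Assign to it $H'=H+C_2\epsilon s^{\nu-1}(r')^{-\nu}$. The required derivative bounds for $x'$ follow. With $C_0=2C_2(4\nu)^{\nu-1}$ and $c_1$ small,
$$r'H'\leq\eta C_0+C_2(4\nu)^{\nu-1}\leq C_0,\qquad r'H'\geq c\,\epsilon\sigma^{\nu-1}\geq\eta^3\theta.$$
The weight increases on $P$ by at most
$$C\epsilon s^{\nu-1}\int_P(s+|t-t_P|)^{-\nu}dt\leq C\lambda|h_P||P|.$$
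By (15), this proves (iii). ∎

## 7. Construction of the Counterexamples

**Lemma 7.1.** Let $(\epsilon^{(k)},\gamma^{(k)})$, $k\geq0$, be efficient pairs with $\inf_k2^{k/4}\gamma^{(k)}>0$. Given data $x^*,f$, put $\mu_k=2^{-k}(1+\|Lx^*-f\|_1)$. For every sufficiently large $n$, there are $x^{(k)}\in x^*+C_0^\infty(G)$, with $x^{(0)}=x^*$, such that
$$\|Lx^{(k)}-f\|_1\leq\mu_k,\qquad\|\nabla x^{(k+1)}-\nabla x^{(k)}\|_\infty\leq C\epsilon^{(k)}/\sqrt{\gamma^{(k)}}.\tag{19}$$
They converge in $W^2_1(G)$ to a solution $x$ of $Lx=f$, and $\|\nabla x-\nabla x^*\|_p\leq C_p2^{-n/p}$ for every $p<\infty$.

**Proof.** Put
$$b_k=c_0\gamma^{(k)},\qquad\delta_k^2=48C_1(\epsilon^{(k)})^2/b_k,\qquad N_k=\lceil2/b_k\rceil.$$
Then $8\nu\leq N_k\leq3/b_k$. Taking $C_*\geq48C_1/c_0$ ensures $\epsilon^{(k)}\leq\delta_k\leq1/\kappa$.

Stage $k$ starts from $x^{(k)}$ and produces $x^{(k+1)}$. It consists of $N_k$ applications of Lemma 6.1, with the $k$th pair, $\delta=\delta_k$, and $\bar x=x^{(k)}$. Number all steps consecutively $j=n,n+1,\dots$, and use $\eta_j=2^{-j}$ at step $j$.

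Below, $C'$ may depend on the data and on the sequence of pairs, but not on $n,j,k$. As long as the errors $m$ have not exceeded $\mu_0$, part (iii) gives
$$\lambda_j\leq C'j^2,\qquad K_j\leq C'j^3,\qquad\mathfrak e_j\leq C'j^52^{-j/\nu}\leq C'2^{-j/(2\nu)}.$$
In stage $k$, we have $j\geq n+8\nu k$, and both $b_k$ and $\epsilon^{(k)}$ are at least $2^{-k/4}/C'$. Hence, for $n$ large, uniformly in $k$,
$$\eta_j\leq c_1(\epsilon^{(k)})^2,\qquad\mathfrak e_j\leq b_k\mu_k/48.$$

Suppose that stage $k$ starts with $m\leq\mu_k$. Initially $M=0$. As long as $m\leq\mu_k$, each step increases $M$ by at most $b_k\mu_k/24$, so $M\leq\mu_k/8$. Part (i) then yields
$$m'\leq(1-b_k)m+b_k\mu_k/4.$$
Thus $m\leq\mu_k$ persists through the stage, and at its end $m\leq(e^{-2}+\frac14)\mu_k\leq\mu_{k+1}$. This closes the induction. The gradient bound in (19) follows from the last assertion of (ii).

The steps of stage $k$ have $j\leq n+C'2^{k/4}$. Therefore
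$$\sum_j\|D^2w_j\|_1\leq C'\sum_k2^{k/4}\,2^{-k}\,(n+2^{k/4})^2<\infty.$$
So $x^{(k)}$ converges in $W^2_1$ to some $x$. Since $a$ is bounded and continuous, $Lx^{(k)}\to Lx$ in $L_1$, and $Lx=f$. Finally, (ii) gives $\|\nabla w_j\|_p\leq C2^{-j/p}$, which we sum over $j\geq n$. ∎

**Proof of Theorem 2.2(a).** Since $\epsilon/\omega(\epsilon)\to0$, we can choose the $\epsilon_l$ in Lemma 5.2 so that the sum in (13) is at most $\frac12$. Apply Lemma 7.1 to the constant sequence of pairs $(\epsilon_l,\gamma_l)$, and stop after $l$ stages. The resulting smooth function has error at most $2^{-l}\mu_0$. Its gradient differs from $\nabla x^*$ by at most $ClB^{-3l/2}$. Both quantities tend to zero as $l\to\infty$. ∎

**Proof of Theorem 2.2(b).** Take $\epsilon_l=\exp(-B^l)$ in (12), with $l_1$ large. By (13), $\varphi\in C^{1,\alpha}$ for every $\alpha<1$. Given a large $l_0$, use the pair $(\epsilon_l,\gamma_l)$ for $12B^{l+1}$ consecutive stages, for $l=l_0,l_0+1,\dots$

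If stage $k$ uses an index $l>l_0$, then $k\geq12B^l$. Hence $2^{k/4}\geq\epsilon_l^{-2}$, and $2^{k/4}\gamma_l\geq z_0/2$. Lemma 7.1 therefore applies. By (19), its solution belongs to $C^1(\operatorname{cl}G)$, and
$$\|\nabla x-\nabla x^*\|_\infty\leq C\sum_{l\geq l_0}B^{l+1}B^{-3l/2}.$$
This tends to zero as $l_0\to\infty$. ∎

**Proof of Theorem 2.2(c).** For $\varphi=\kappa\cos q$, we have $\gamma_\varphi(1)\geq\kappa z_0$. Thus $(1,\kappa z_0)$ is efficient when $\kappa\leq z_0/C_*$. Use this pair at every stage in Lemma 7.1, and let $n\to\infty$. ∎

## 8. Examples

**Example 8.1.** Let $\nu\geq3$, $G=(0,1)^\nu$, and $x^*(t)=t_3^2/2$. Let $\mu$ be surface measure on $\Gamma=\partial G$. Consider the functional
$$I[x,u,v]=\int_G\big[(x-x^*)^2+u^2\big]dt+\int_\Gamma v^2\,d\mu,$$
for $x\in W^2_{1,\rm loc}(G)$, with state equations and constraints
$$L_\varphi x=u\text{ in }G,\qquad x-x^*=v\text{ on }\Gamma,\qquad|u|\leq1,\qquad|\nabla x|\leq2.$$
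The integrands are nonnegative and convex, and the controls enter the equations linearly. Since $L_\varphi x^*=1$, every admissible triple has $I>0$.

If $\varphi\in C^{1,1}$, the minimum exists. Indeed, a minimizing sequence of states has a subsequence converging uniformly on $\operatorname{cl}G$. By Theorem 2.1(c), the limit is admissible and the distributed controls converge weakly. Lower semicontinuity completes the argument.

If $\varphi$ is the function of Theorem 2.2(b), take $f=0$ in that theorem. The triples $(x_k,0,0)$ are eventually admissible, and their costs tend to zero. The minimum does not exist, although these states converge in $C^1$ and the controls are constant. Adding a constraint $\|D^2x\|_p\leq C$, $p>1$, restores existence by Ref. 1.

**Example 8.2.** In the same problem, replace $|\nabla x|\leq2$ by $\|\nabla x\|_p\leq2$, for any fixed $2\leq p<\infty$. Take $\varphi(q)=\kappa\cos q$ with $\kappa$ small. By Theorem 2.2(c), the infimum is again zero and is not attained. An integral bound on the gradient thus cannot replace the pointwise bound, even for analytic coefficients arbitrarily close to those of the Laplacian.
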